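\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\Oe}{\mathcal O_\epsilon}
\newcommand{\Om}{\mathcal O_{\max}}
\newcommand{\Of}{\mathcal O_f}
\newcommand{\Qf}{\mathcal Q_f}
\newcommand{\Master}{\mathsf{Master}}
\newcommand{\Sample}{\mathsf{Sample}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Try}{\mathsf{Try}}
\newcommand{\Sparsify}{\mathsf{Sparsify}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
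\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{An Optimal Hybrid Quantum-Classical Algorithm for\\ Robust Optimization with Non-Convex Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust optimization seeks a decision that meets its constraints in every scenario of an uncertainty set. Oracle-based methods find one by calling a solver for the non-robust problem and, when the uncertainty is not convex, a pessimization routine that returns the worst scenario. In this work, we determine how much a quantum computer helps when decisions may be randomized and the constraints depend arbitrarily on the scenario. For $N$ scenarios, we give a hybrid quantum-classical algorithm that makes $N^{1/3}$ oracle calls, up to a factor polynomial in $\log N$, the length of a decision, and the inverse accuracy. We prove that $\Omega(N^{1/3})$ calls are necessary. The best previous bounds, classical or quantum, were of order $\sqrt N$. Our algorithm calls both optimization routines classically and needs no quantum random-access memory, whereas the lower bound allows them to be exact and to be queried in superposition on inputs of any length. A variant with exponent arbitrarily close to $1/3$ keeps its memory and all oracle inputs polylogarithmic in $N$. As applications, we settle the quantum complexity of solving zero-sum games and of finding coarse correlated equilibria with best-response oracles at constant accuracy, up to polylogarithmic factors.
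\end{abstract}

\section{Introduction}

\subsection{Robust optimization and oracle-based algorithms}

The data of an optimization problem are seldom known exactly. Robust optimization \citep{BN98} deals with this by requiring the constraints to hold for all data in an uncertainty set $\cU$. After a search over the objective value, the task takes the form
\begin{equation}\label{eq:robust}
\exists?\ y\in\cD:\qquad f_i(y,u)\le 0\quad\text{for all } u\in\cU \text{ and } i\in[m].
\end{equation}
This is often much harder than the nominal problem, in which the data are fixed. \citet{BHKM15} used online learning to reduce the robust problem to repeated calls to a nominal solver. Their dual-subgradient algorithm needs $\cU$ to be convex and $f_i$ to be concave in $u$. Their dual-perturbation algorithm is designed for non-convex $\cU$ and constraints affine in $u$. It relies on a \emph{pessimization oracle} \citep{MB09}, which finds the worst scenario.

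\citet{LDR23} accelerated the first of these algorithms by sampling from the subgradients on a quantum computer while leaving the solver classical. Their gain is at most quadratic, and it disappears when the subgradients are dense. They left open whether quantum techniques help in the non-convex setting. There is a reason to doubt it: quantum speedups of this kind usually come from searching for violated constraints, and a pessimization oracle already performs that search in one call.

\subsection{Problem setting}

We study \eqref{eq:robust} with no assumption on how the constraints depend on the scenario. The set $\cU$ consists of $N$ scenarios, the decisions form a set $\cX$ of $n$-bit strings, and the functions $f_i:\cX\times\cU\to[-1,1]$ are arbitrary. Both sets may be exponentially large. As in \citet{CLSS17}, a solution is a randomized decision. Thus $\cD$ is the set of distributions on $\cX$, and $f_i(y,u)$ is an expectation. An algorithm can evaluate $f_i(x,u)$, ask a solver for a decision that is good on average over a given distribution of scenarios, and ask for the worst scenario for a given randomized decision.

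If scenarios are identified with the standard basis of $\mathbb R^N$, then $f_i$ becomes linear in $u$ and the values $f_i(x,u)$ are the entries of its gradient. Our evaluation oracle is therefore the subgradient oracle of \citet{LDR23}, in dimension $N$ and with no sparsity promise. For $m=1$, the problem is also that of solving a zero-sum game with best-response oracles. \citet{HK16} proved that its classical complexity is $\widetilde\Theta(\sqrt N)$ when $|\cX|=N$. Quantum algorithms reach the same bound from evaluations alone \citep{vAG19,BGJST23}. To our knowledge, it was not known whether the two resources together do better than either one.

\subsection{Our results}

We show that they do, and that the right exponent is $1/3$. In the following summary we suppress factors polynomial in $n$, $\log(mN)$, and the inverse accuracy. See also Table~\ref{tab:results}.
\begin{itemize}
\item \emph{Algorithm.} For $m=1$ and any $V\le N$, problem \eqref{eq:robust} can be solved approximately with $V$ classical oracle calls and $\sqrt{N/V}$ quantum evaluations (Theorem~\ref{thm:hybrid}). The best total is $N^{1/3}$. For $m$ constraints the cost is $m+N^{1/3}$, or $\sqrt m+N^{1/3}$ if pessimization is available in superposition (Theorem~\ref{thm:many}).
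\item \emph{Small memory and short inputs.} For every fixed $\alpha>0$, time $N^{1/3+\alpha}$ suffices with memory and oracle inputs of size polylogarithmic in $N$. The bound therefore survives when each call is charged a polynomial in the length of its input. The algorithm of \citet{HK16}, in contrast, makes unit-cost calls on lists of up to about $\sqrt N$ atoms.
\item \emph{Lower bound.} Every quantum algorithm needs $\Omega(\sqrt m+N^{1/3})$ calls, even with exact oracles queried in superposition on inputs of any length (Theorem~\ref{thm:lower}). The trade-off between $V$ and $\sqrt{N/V}$ is also optimal for $V$ up to order $N^{1/3}$.
\end{itemize}

\begin{table}[t]
\centering
\caption{Complexity for $m=1$, $|\cX|=|\cU|=N$, and constant accuracy, up to polylogarithmic factors. Every oracle call counts as one step, and $\alpha>0$ is any constant.}\label{tab:results}
\renewcommand{\arraystretch}{1.25}
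\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Type & Time & Longest oracle input\\
\hline\hline
\citet{GK95} & classical & $N$ & $1$\\
\citet{HK16} & classical & $N^{1/2}$ & $N^{1/2}$\\
\citet{vAG19} & quantum & $N^{1/2}$ & $1$\\
\hline
Remark~\ref{rem:classical} & classical & $N^{1/2+\alpha}$ & $1$\\
Theorem~\ref{thm:hybrid}(a) & hybrid & $N^{1/3}$ & $N^{1/3}$\\
Theorem~\ref{thm:hybrid}(b) & hybrid & $N^{1/3+\alpha}$ & $1$\\
\hline
Theorem~\ref{thm:lower} (lower bound) & quantum & $\Omega(N^{1/3})$ & unrestricted\\
\hline
\end{tabular}
\end{table}

The algorithm builds its solution in small steps, and each step must be good for the scenarios that are currently close to worst. If there are more than about $V$ such scenarios, amplitude amplification samples one at cost $\sqrt{N/V}$. If there are fewer, we let the pessimization oracle reveal them. The difficulty lies in this second case, since solving a restricted problem again after each new scenario would cost $V^2$. We give two classical procedures of nearly linear cost. The second is a recursion in which every failed attempt certifies that many distinct scenarios are close to worst, although only a small sample of them is stored.

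The lower bound hides a path among the scenarios. A single oracle call can jump far along this path, but long jumps have small amplitude. We account for all jump lengths at once with a commutator estimate.

\subsection{Related work}

The closest work is that of \citet{HK16}. They combine a random sample of $\sqrt N$ experts with an algorithm, \textsc{Leaders}, that is efficient when few distinct experts are ever optimal. Our division into two regimes follows theirs, and Lemma~\ref{lem:long} plays the role of \textsc{Leaders}. The idea goes back to the local search algorithm of \citet{Ald83}. \citet{Aar06} gave a quantum version of that algorithm with exponent $1/3$, which is optimal on the hypercube \citep{Zha09}. The classical lower bound of Hazan and Koren reduces from local search and bounds time, which includes writing down the oracle inputs. Ours counts calls only.

Alternating between a restricted problem and a worst-case scenario is known as the cutting-set method \citep{MB09} or the double oracle algorithm \citep{MGB03}. See \citet{AADDF23} for upper bounds in terms of combinatorial dimensions and \citet{ZS24} for lower bounds on the number of iterations. Replacing constraints by a random sample is the idea behind the algorithms of \citet{Cla95} and \citet{CC05}. Quantum sampling from multiplicative weights underlies the game solvers of \citet{vAG19} and \citet{BGJST23}. Our progress measure is in the spirit of the adversary method \citep{Amb02} and of compressed oracles \citep{Zhandry19}.

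\section{Preliminaries}

Let $[N]=\{1,\dots,N\}$. The notation $\widetilde O$ and $\widetilde\Theta$ hides polylogarithmic factors. Throughout, $\epsilon\in(0,1]$ is the accuracy, $\delta\in(0,1/2]$ is the failure probability, and
\[
\gamma:=\frac{\epsilon}{12},\qquad \kappa:=\frac{n\log_2(2mN/\delta)}{\epsilon}.
\]

\subsection{The robust optimization framework}

We identify $\cU$ with $[N]$. A \emph{weight vector} is an element $w\in\mathbb R_{\ge0}^{\cX}$, stored as a list of atoms $(x,\text{weight})$ in which a decision may occur more than once. Write
\[
f_i(w,u):=\sum_x w_x f_i(x,u),\qquad \Phi_i(w):=\max_{u\in\cU}f_i(w,u).
\]
A distribution $y\in\cD$ is an \emph{$\epsilon$-approximate solution} if $\Phi_i(y)\le\epsilon$ for all $i$. When $m=1$ we drop the index $i$, and for a non-empty list $S$ of scenarios we put $\Phi_S(y):=\max_{u\in S}f(y,u)$. Note that $\Phi(cw)=c\,\Phi(w)$ for $c\ge0$, and that $|\Phi(w+y)-\Phi(w)|\le1$ for $y\in\cD$.

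\subsection{The computational model and oracles}

Like \citet{LDR23}, we work with quantum circuits, ignore rounding, and count an arithmetic operation or a controlled rotation as one step. We do not assume quantum access to any memory.

\begin{definition}[Evaluation oracle $\Of/\Qf$]
The oracle $\Of$ returns $f_i(x,u)$ on input $(i,x,u)\in[m]\times\cX\times\cU$. Its quantum version $\Qf$ is a unitary mapping $\ket{i,x,u}\ket{0}$ to $\ket{i,x,u}\ket{f_i(x,u)}$. Its inverse is also available.
\end{definition}

\begin{definition}[Optimization oracle $\Oe$]
The input is a distribution $p$ on $[m]\times\cU$, given as a list of atoms. The output is some $x\in\cX$ with $\mathbb E_{(i,u)\sim p}f_i(x,u)\le\epsilon$, or {\rm\texttt{INFEASIBLE}}. The latter is allowed only if this expectation is positive for every $x\in\cX$.
\end{definition}

\begin{definition}[Pessimization oracle $\Om$]
Given $i\in[m]$ and a weight vector $w$, the oracle returns a scenario $u$ with $f_i(w,u)=\Phi_i(w)$. Ties are broken arbitrarily.
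\end{definition}

The answer \texttt{INFEASIBLE} proves that \eqref{eq:robust} has no solution. Our algorithms stop and report it as soon as it occurs, and we omit this case from their descriptions. The number $\Phi_i(w)$ can be computed with one call to $\Om$ and one call to $\Of$ for each atom of $w$.

\begin{remark}
Without concavity, the solver must accept distributions over scenarios. Take two scenarios and decisions with value vectors $(0,1)$, $(1,0)$, and $(0,0)$. A solver for single scenarios never has to reveal the third decision, and every mixture $y$ of the first two has $\Phi(y)\ge1/2$.
\end{remark}

\subsection{Multiplicative weights and sampling}

\begin{fact}[Multiplicative weights; see \citealp{FS99}]\label{fact:mw}
Let $g_1,\dots,g_T\in[-1,1]^S$ and $\lambda\in(0,1]$, and let $p_t$ be the distribution on $S$ proportional to $\exp(\lambda\sum_{t'<t}g_{t'})$. Then
\[
\max_{u\in S}\frac1T\sum_{t=1}^T g_t(u)\le\frac1T\sum_{t=1}^T\mathbb E_{u\sim p_t}g_t(u)+\lambda+\frac{\ln|S|}{\lambda T}.
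\]
\end{fact}

For $m=1$, apply this with $g_t=f(x_t,\cdot)$, $x_t=\Oe(p_t)$, $\lambda=\gamma/2$, and $T=\lceil4\gamma^{-2}\ln(2|S|)\rceil$. Let $\Master(S)$ be the uniform distribution on $x_1,\dots,x_T$. It takes $\poly(|S|,1/\epsilon)$ steps to compute, and
\begin{equation}\label{eq:master}
\Phi_S(\Master(S))\le\epsilon+\gamma.
\end{equation}

The next fact follows from Hoeffding's inequality and a union bound.

\begin{fact}[\citealp{Alt94,LY94}]\label{fact:sparse}
Let $\eta,\beta\in(0,1)$ and $y\in\cD$. Let $\Sparsify_\eta(y)$ be the empirical distribution $y'$ of $\lceil2\eta^{-2}\ln(2mN/\beta)\rceil$ independent draws from $y$. With probability at least $1-\beta$, we have $|f_i(y',u)-f_i(y,u)|\le\eta$ for all $i$ and $u$.
\end{fact}

For $m=1$, call a list $S$ an \emph{$(\eta,\rho)$-net} for a distribution $\mu$ on $\cU$ if
\[
\Pr_{u\sim\mu}\big[f(y,u)>\Phi_S(y)+\eta\big]\le\rho\qquad\text{for every }y\in\cD.
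\]
Since this holds for all $y$ at once, it applies to decisions that are computed from $S$. Nets for a distribution on the constraints $[m]$ are defined in the same way, with $\Phi_i(y)$ in place of $f(y,u)$.

\begin{lemma}\label{lem:net}
Let $\eta,\rho,\beta\in(0,1)$. For a suitable $s=O\big(\rho^{-1}(n\eta^{-2}\log(2mN)+\log(1/\beta))\big)$, a list of $s$ independent draws from $\mu$ is an $(\eta,\rho)$-net with probability at least $1-\beta$. This holds both for scenarios and for constraints.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:sparse}, every $y$ is within $\eta/2$, on all pairs $(i,u)$, of an average $y'$ of $k=\lceil8\eta^{-2}\ln(4mN)\rceil$ decisions. There are at most $2^{nk}$ such averages. Fix one, and let $\theta$ be the largest number with $\Pr_\mu[f(y',u)\ge\theta]\ge\rho$. Except with probability $e^{-\rho s}$, some draw has value at least $\theta$, and then $\Pr_\mu[f(y',u)>\Phi_S(y')]\le\rho$. Take a union bound over $y'$, and observe that $f(y,u)>\Phi_S(y)+\eta$ implies $f(y',u)>\Phi_S(y')$. The argument for constraints is identical, because $|\Phi_i(y)-\Phi_i(y')|\le\eta/2$.
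\end{proof}

\section{A two-regime meta-algorithm}

In this section $m=1$, and $V\in[N]$ is a parameter. For a weight vector $w$ define
\[
\Top(w):=\{u: f(w,u)\ge\Phi(w)-2\},\qquad
q_w(u):=e^{\gamma(f(w,u)-\Phi(w))},\qquad
Z(w):=\sum_u q_w(u).
\]
Thus $0<q_w(u)\le1$ and $Z(w)\ge1$. Since $e^{2\gamma}\le2$, we also have $|\Top(w)|\le2Z(w)$.

\begin{definition}[Safe step]
A distribution $y\in\cD$ is \emph{$b$-safe} for $(w,S)$ if $\Phi_S(y)\le b$ and $\Phi(w+y)\le\Phi(w)+b$.
\end{definition}

Replacing $y$ by a successful $\Sparsify_\eta(y)$ changes each of the two left-hand sides by at most $\eta$. The meta-algorithm, shown in Algorithm~\ref{alg:meta}, uses two subroutines with the following specifications.
\begin{itemize}
\item $\Sample(w)$ returns a non-empty list of $\poly(\kappa)$ scenarios. If $Z(w)\ge\gamma^2V/2$, the list is a $(\gamma,\gamma)$-net for $q_w/Z(w)$.
\item $\Step(w,S)$ returns $y\in\cD$ with $\Phi_S(y)\le\epsilon+5\gamma$. If $|\Top(w)|\le V$, then $y$ is $(\epsilon+5\gamma)$-safe for $(w,S)$.
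\end{itemize}
The algorithm never needs to know which of the two conditions holds.

\begin{algorithm}[h]
\caption{Two-regime robust optimization}\label{alg:meta}
\begin{algorithmic}[1]
\Require Accuracy $\epsilon$, parameter $V$, subroutines $\Sample$ and $\Step$;
\State Set $T=\lceil\gamma^{-2}\ln(2N)\rceil$ and $w^{(0)}=0$;
\For{$t=0$ to $T-1$}
\State $S^{(t)}\gets\Sample(w^{(t)})$;
\State $y^{(t)}\gets\Sparsify_\gamma(\Step(w^{(t)},S^{(t)}))$;
\State $w^{(t+1)}\gets w^{(t)}+y^{(t)}$;
\EndFor
\Ensure $w^{(T)}/T$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:meta}
Suppose that each call to $\Sample$, $\Step$, and $\Sparsify$ in Algorithm~\ref{alg:meta} meets its specification with probability at least $1-\delta/(3T)$. Then, with probability at least $1-\delta$, the algorithm returns a $2\epsilon$-approximate solution or correctly declares infeasibility.
\end{theorem}
\begin{proof}
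Assume that all calls meet their specifications. Put $b=\epsilon+6\gamma$ and $W=\gamma V/2$, and consider the potential
\[
\Psi(w):=We^{\gamma\Phi(w)}+\sum_u e^{\gamma f(w,u)}=e^{\gamma\Phi(w)}\big(W+Z(w)\big).
\]
Fix an iteration and write $w=w^{(t)}$, $y=y^{(t)}$, and $Z=Z(w)$. Let $D=\Phi(w+y)-\Phi(w)$ and $E=\mathbb E_{u\sim q_w/Z}f(y,u)$. Both lie in $[-1,1]$. From $e^{\gamma z}\le1+\gamma z+\gamma^2$ for $|z|\le1$ we get
\[
\frac{\Psi(w+y)}{\Psi(w)}\le1+\gamma^2+\gamma\,\frac{WD+ZE}{W+Z}.
\]
If $Z\le W/\gamma$, then $|\Top(w)|\le V$ and hence $D\le b$. Otherwise $W/(W+Z)\le\gamma$. In both cases
\[
\frac{W}{W+Z}\,D\le\frac{W}{W+Z}\,b+\gamma.
\]
If $Z\ge\gamma W$, then $S^{(t)}$ is a net and $\Phi_{S^{(t)}}(y)\le b$, so $E\le b+2\gamma$. Otherwise $Z/(W+Z)\le\gamma$. In both cases
\[
\frac{Z}{W+Z}\,E\le\frac{Z}{W+Z}\,b+2\gamma.
\]
Each iteration therefore multiplies $\Psi$ by at most $e^{\gamma(b+4\gamma)}$. As $\Psi(0)=W+N\le2N$ and $\Psi(w)\ge e^{\gamma\Phi(w)}$, we conclude that
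\[
\Phi(w^{(T)}/T)\le b+4\gamma+\frac{\ln(2N)}{\gamma T}\le\epsilon+11\gamma\le2\epsilon.\qedhere
\]
\end{proof}

Because of the sparsification, every $w^{(t)}$ has $\poly(\kappa)$ atoms. We now give two classical implementations of $\Step$ for inputs of this size.

\subsection{Safe steps with long oracle inputs}

The first implementation accumulates many small moves. Each move is made good for a sample of the past answers of $\Om$, where an answer is drawn with probability inversely proportional to its age.

\begin{lemma}\label{lem:long}
$\Step$ can be implemented classically with failure probability $\delta/(3T)$, using $V\poly(\kappa)$ oracle calls and other operations.
\end{lemma}
\begin{proof}
Let $J=\lceil V/\gamma\rceil$, $H=\sum_{j=1}^J1/j$, and $z_0=Jw$. For $j=0,\dots,J-1$ do the following.
\begin{enumerate}
\item Set $u_j=\Om(z_j)$.
\item Consider the distribution that picks $u_i$, for $0\le i\le j$, with probability proportional to $1/(j-i+1)$. Draw a $(\gamma,\gamma^2/H)$-net $S_j$ for it, using Lemma~\ref{lem:net} with $\beta=\delta/(3TJ)$.
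\item Set $y_j=\Master(S\cup S_j)$ and $z_{j+1}=z_j+y_j$.
\end{enumerate}
Return $y=\frac1J\sum_jy_j$. The list $z_j$ changes only by appending atoms, so an iteration costs $\poly(\kappa)$. By \eqref{eq:master}, $\Phi_S(y)\le\epsilon+\gamma$.

Suppose that $|\Top(w)|\le V$ and that all $S_j$ are nets. Every $u_j$ belongs to $\Top(w)$, because
\[
Jf(w,u_j)+j\ge f(z_j,u_j)=\Phi(z_j)\ge J\Phi(w)-j.
\]
For $i\le j$, let $e_{ij}=1$ if $f(y_j,u_i)>\epsilon+2\gamma$, and $e_{ij}=0$ otherwise. The net property gives $\sum_{i\le j}e_{ij}/(j-i+1)\le\gamma^2$ for each $j$.

Call an index $i$ \emph{bad} if $\sum_{j\ge i}e_{ij}/(j-i+1)>\gamma$, or if $u_i$ does not occur again later. Summing over $j$ shows that at most $\gamma J$ indices are bad for the first reason. At most $V\le\gamma J$ are bad for the second. If $i$ is not bad and $i'>i$ is the next index with $u_{i'}=u_i$, then
\[
\Phi(z_{i'})-\Phi(z_i)=\sum_{j=i}^{i'-1}f(y_j,u_i)\le(\epsilon+2\gamma)(i'-i)+\sum_{j=i}^{i'-1}e_{ij}\le(\epsilon+3\gamma)(i'-i),
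\]
where the last step uses $j-i+1\le i'-i$.

Now walk from $0$ to $J$, moving from a bad index $i$ to $i+1$ and from any other index $i$ to $i'$. A move from a bad index raises $\Phi$ by at most $1$. Hence $\Phi(z_J)-\Phi(z_0)\le(\epsilon+3\gamma)J+2\gamma J$. Since $z_J=J(w+y)$, the step $y$ is $(\epsilon+5\gamma)$-safe.
\end{proof}

\subsection{Safe steps with short oracle inputs and small memory}

The lists $z_j$ above have about $V$ atoms. They cannot simply be sparsified, since the walk uses exact maximizers and would lose the sparsification error at every move. Algorithm~\ref{alg:try} avoids long lists by recursion. Fix $\alpha\in(0,1]$ and set
\[
\eta=\frac{\gamma}{\lceil\log_2(4N)\rceil},\qquad R=\lceil4/\eta\rceil,\qquad B=\lceil R^{1/\alpha}\rceil,\qquad a_k=\epsilon+\gamma+2k\eta.
\]
Let $h$ be the least integer with $B^h>2V$. Then $1\le h\le\lceil\log_2(4N)\rceil$, so $a_h\le\epsilon+3\gamma$. Let $\rho=1/(2hB)$, and let $s$ be the sample size of Lemma~\ref{lem:net} for a $(1/R,\rho)$-net. All nets and sparsifications in this subsection use $\beta=\delta/(12T(BR)^h)$.

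A call $\Try_k(w,S)$ either returns a distribution or fails. A failing call has a \emph{trace}, which is a sequence of $B^k$ scenarios. Arguments are passed by value. We first reason as if traces were stored, and then show that they need not be.

\begin{algorithm}[h]
\caption{The recursive procedure $\Try_k(w,S)$}\label{alg:try}
\begin{algorithmic}[1]
\If{$k=0$} fail, with trace $(\Om(w))$;
\EndIf
\For{$r=1$ to $B$}\Comment{Attempt $r$}
\State $z\gets0$;
\For{$j=0$ to $R-1$}
\If{$\Phi(Rw+z)\le R\,\Phi(w)+ja_{k-1}+3$}\label{line:test}
\State $z\gets z+\Master(S)$;
\ElsIf{$\Try_{k-1}(Rw+z,S)$ returns a distribution $y$}
\State $z\gets z+y$;
\Else
\State Let $\tau_r$ be the trace of the failed call;
\State Add to $S$ the entries of $\tau_r$ at $s$ independent uniform positions;\label{line:draw}
\State Abandon attempt $r$ and continue with the next value of $r$;
\EndIf
\EndFor
\State \Return $\Sparsify_\eta(z/R)$;
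\EndFor
\State Fail, with the concatenation $\tau_1\cdots\tau_B$ as trace;
\end{algorithmic}
\end{algorithm}

Call a position of a trace \emph{repeated} if its scenario also occurs at a later position.

\begin{lemma}\label{lem:try}
Suppose that all sparsifications succeed, and that every sample drawn in Line~\ref{line:draw} is a $(1/R,\rho)$-net for the distribution of a uniformly random entry of $\tau_r$. Then, for $0\le k\le h$:
\begin{enumerate}
\item[(i)] any distribution returned by $\Try_k(w,S)$ is $a_k$-safe for $(w,S)$;
\item[(ii)] if $\Try_k(w,S)$ fails, then its trace lies in $\Top(w)$, and at most a fraction $kB\rho$ of the positions of the trace are repeated.
\end{enumerate}
\end{lemma}
\begin{proof}
Both statements are clear for $k=0$. Assume them for $k-1$, and write $a=a_{k-1}$. After $j$ distributions have been added to $z$ within an attempt, we claim that
\begin{equation}\label{eq:invariant}
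\Phi(Rw+z)\le R\,\Phi(w)+ja+4,\qquad f(z,u)\le ja\quad\text{for all $u$ in the current list $S$}.
\end{equation}
The list $S$ does not change before the attempt ends, so the second inequality follows from \eqref{eq:master} and (i). The first holds for $j=0$. If the test in Line~\ref{line:test} is passed, the next addition raises $\Phi$ by at most $1$, and the test leaves room for this. Otherwise the addition raises $\Phi$ by at most $a$, by (i). This proves \eqref{eq:invariant}.

For $j=R$, dividing \eqref{eq:invariant} by $R$ shows that $z/R$ is $(a+\eta)$-safe. Sparsification adds at most $\eta$, which proves (i).

For (ii), suppose that attempt $r$ is abandoned at index $j$. Then $1\le j<R$, since the test is passed when $j=0$. Let $u$ occur in $\tau_r$. By induction $u\in\Top(Rw+z)$, and the test was not passed, so
\begin{equation}\label{eq:failure}
Rf(w,u)+f(z,u)>R\,\Phi(w)+ja+1.
\end{equation}
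Using $f(z,u)\le R$ in \eqref{eq:failure} gives $u\in\Top(w)$. Using $f(w,u)\le\Phi(w)$ instead, together with \eqref{eq:invariant}, gives
\[
f(z/j,u)>a+1/R\ge\Phi_S(z/j)+1/R.
\]
At this moment $S$ contains a net for every $\tau_{r'}$ with $r'<r$. Hence at most a fraction $\rho$ of the positions of $\tau_{r'}$ hold a scenario that occurs in $\tau_r$.

A position of $\tau_{r'}$ is repeated in the concatenation only if it is repeated within $\tau_{r'}$, or if its scenario occurs in one of fewer than $B$ later blocks. The fraction of such positions is at most $(k-1)B\rho+B\rho$.
\end{proof}

\begin{lemma}\label{lem:short}
For every $\alpha\in(0,1]$, $\Step$ can be implemented classically with failure probability $\delta/(3T)$, using $V^{1+\alpha}\kappa^{O(1/\alpha)}$ oracle calls and other operations. The memory and all oracle inputs have size $\kappa^{O(1/\alpha)}$.
\end{lemma}
\begin{proof}
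Run $\Try_h(w,S)$. Return its output if there is one, and $\Master(S)$ otherwise. There are at most $2(BR)^h$ invocations of $\Try$, and each gives rise to at most one sparsification or one net. So the hypotheses of Lemma~\ref{lem:try} hold with the required probability. If $\Try_h$ fails, at least half of the positions of its trace are not repeated. Then $|\Top(w)|\ge B^h/2>V$. Together with Lemma~\ref{lem:try}(i) and \eqref{eq:master}, this shows that the specification is met.

To avoid storing traces, give each invocation a list of \emph{requested positions} of its own trace. If it fails, it reports only the entries at these positions. Before a recursive call in attempt $r$, the caller draws in advance $s$ fresh positions for Line~\ref{line:draw}. It requests these, together with those of its own requested positions that lie in block $r$. Requests affect only what an invocation reports, and not how it runs. The $s$ positions are therefore independent of $\tau_r$, as Lemma~\ref{lem:net} requires. No list of requests has more than $hs$ entries.

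Each level of the recursion adds at most $Bs$ scenarios to $S$. It also multiplies the weight vector by $R$ and adds to it at most $R$ outputs of $\Master$ or $\Sparsify$. Since $h,R=\poly(\kappa)$ and $B,s=\kappa^{O(1/\alpha)}$, all lists have size $\kappa^{O(1/\alpha)}$, including the bit lengths of their weights. The same bound holds for the work of one invocation outside its recursive calls. Finally, $R\le B^\alpha$ and $B^h\le2VB$, so $(BR)^h\le(2VB)^{1+\alpha}$.
\end{proof}

\section{Hybrid quantum-classical robust optimization}

It remains to implement $\Sample$. For one constraint, this is the only quantum part of the algorithm.

\begin{fact}[Amplitude amplification; \citealp{BHMT02}]\label{fact:aa}
Suppose that a circuit prepares $\sqrt p\,\ket{\phi_1}\ket1+\sqrt{1-p}\,\ket{\phi_0}\ket0$, where $p$ is unknown, and let $p_0,\beta\in(0,1/2]$. There is an algorithm that uses the circuit and its inverse $O(p_0^{-1/2}\log(1/\beta))$ times, and either outputs $\ket{\phi_1}$ or reports failure. If $p\ge p_0$, it reports failure with probability at most $\beta$.
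\end{fact}

\begin{fact}[Maximum finding; \citealp{DH96}]\label{fact:max}
The largest of $m$ numbers can be found with probability at least $1-\beta$ using $O(\sqrt m\log(1/\beta))$ quantum queries to them.
\end{fact}

\begin{theorem}\label{thm:hybrid}
Let $m=1$ and $V\in[N]$. There is a hybrid algorithm that, with probability at least $1-\delta$, returns a $2\epsilon$-approximate solution with $\poly(\kappa)$ atoms or correctly declares infeasibility. Its quantum part uses $\sqrt{N/V}\poly(\kappa)$ gates and calls to $\Qf$, and acts on $O(n+\log N)$ qubits and a constant number of arithmetic registers. Its classical part, which includes all calls to $\Oe$ and $\Om$, can be run in either of two ways:
\begin{enumerate}
\item[(a)] with $V\poly(\kappa)$ calls and other operations;
\item[(b)] for any $\alpha\in(0,1]$, with $V^{1+\alpha}\kappa^{O(1/\alpha)}$ calls and other operations, and with memory and oracle inputs of size $\kappa^{O(1/\alpha)}$.
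\end{enumerate}
For $V=\lceil N^{1/3}\rceil$, the total is at most $N^{1/3}\poly(\kappa)$ in case (a) and $N^{1/3+\alpha}\kappa^{O(1/\alpha)}$ in case (b).
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:meta} with $\Step$ from Lemma~\ref{lem:long} or Lemma~\ref{lem:short}. To implement $\Sample(w)$, first compute $\Phi(w)$ classically. This number and the $\poly(\kappa)$ atoms of $w$ are then constants in the following circuit. Prepare the uniform superposition over $\cU$, accumulate $f(w,u)$ one atom at a time, rotate a flag qubit, and uncompute. The result is
\[
\frac1{\sqrt N}\sum_{u\in\cU}\ket u\Big(\sqrt{q_w(u)}\,\ket1+\sqrt{1-q_w(u)}\,\ket0\Big).
\]
The flag equals $1$ with probability $Z(w)/N$, and in that case measuring $u$ gives an exact sample from $q_w/Z(w)$.

Let $s'=\poly(\kappa)$ be the sample size of Lemma~\ref{lem:net} for a $(\gamma,\gamma)$-net with failure probability $\delta/(6T)$. Apply Fact~\ref{fact:aa} independently $s'$ times, with $p_0=\gamma^2V/(2N)$ and $\beta=\delta/(6Ts')$. Replace any reported failure by an arbitrary scenario. This meets the specification of $\Sample$ with probability at least $1-\delta/(3T)$, at cost $\sqrt{N/V}\poly(\kappa)$. Since $T=\poly(\kappa)$, the claims follow from Theorem~\ref{thm:meta}.
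\end{proof}

\begin{remark}\label{rem:classical}
If $\kappa=N^{o(1)}$, then taking $\alpha=\sqrt{\log\kappa/\log N}$ in case (b) gives time $N^{1/3+o(1)}$, with memory and oracle inputs of size $N^{o(1)}$. If amplitude amplification is replaced by rejection sampling, $\Sample$ costs $(N/V)\poly(\kappa)$. Taking $V=\lceil\sqrt N\rceil$ then gives a classical algorithm with time $N^{1/2+\alpha}\kappa^{O(1/\alpha)}$, and with memory and oracle inputs of size $\kappa^{O(1/\alpha)}$.
\end{remark}

With several constraints, the costs in $m$ and $N$ add.

\begin{theorem}\label{thm:many}
For any $m$, there is a hybrid algorithm that, with probability at least $1-\delta$, returns a $3\epsilon$-approximate solution or correctly declares infeasibility, using $(m+N^{1/3})\poly(\kappa)$ calls and other operations. If $\Om$ can be queried in superposition, then $m$ can be replaced by $\sqrt m$. In both cases, memory and oracle inputs of size $\kappa^{O(1/\alpha)}$ suffice if $N^{1/3}$ is replaced by $N^{1/3+\alpha}$ and $\poly(\kappa)$ by $\kappa^{O(1/\alpha)}$.
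\end{theorem}
\begin{proof}
Use $T'=\lceil\gamma^{-2}\ln(2m)\rceil$ rounds. In round $t$, let $\mu_t(i)$ be proportional to $\exp(\gamma\sum_{t'<t}\Phi_i(y_{t'}))$, and draw a $(\gamma,\gamma)$-net $I$ for $\mu_t$ consisting of $\poly(\kappa)$ constraints. Regard these constraints as a single one with scenario set $I\times\cU$. Its pessimization oracle is obtained by calling $\Om$ for each $i\in I$ and comparing the values $\Phi_i(w)$. For short inputs this costs only an extra factor $\kappa^{O(1/\alpha)}$, so Theorem~\ref{thm:hybrid}(b) gives $y_t$ with $\Phi_i(y_t)\le2\epsilon$ for all $i\in I$.

In case (a), we must avoid evaluating the long lists $z_j$ of Lemma~\ref{lem:long}. Write $\Phi=\max_{i\in I}\Phi_i$, and let $I'=\{i\in I:\Phi_i(w)\ge\Phi(w)-2\}$, which is computed from the short list $w$. Run the procedure of that lemma with one sequence of maximizers and one net for each $i\in I'$, and apply $\Master$ to $S$ together with all these nets. Every maximizer $(i,u)$ now satisfies $f_i(w,u)\ge\Phi_i(w)-2\ge\Phi(w)-4$. Since $e^{4\gamma}\le2$, there are at most $2Z(w)$ such pairs. The proof of Theorem~\ref{thm:meta} needs a safe step only when $2Z(w)\le V$. In that case the walk in Lemma~\ref{lem:long} gives $\Phi_i(w+y)\le\Phi_i(w)+\epsilon+5\gamma$ for every $i\in I'$. For $i\in I\setminus I'$ we have $\Phi_i(w+y)\le\Phi(w)-1$. So the step is safe, and we again obtain $y_t$, at cost $N^{1/3}\poly(\kappa)$.

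The net property gives $\mathbb E_{i\sim\mu_t}\Phi_i(y_t)\le2\epsilon+2\gamma$. By Fact~\ref{fact:mw} with $\lambda=\gamma$ and the convexity of $\Phi_i$, the average $\bar y$ of the $y_t$ satisfies $\Phi_i(\bar y)\le2\epsilon+4\gamma\le3\epsilon$ for every $i\in[m]$.

One unnormalized weight of $\mu_t$ costs $\poly(\kappa)$ calls on short inputs. Classically, a sample takes one pass over the $m$ weights. If $\Om$ is available in superposition, find the largest weight by Fact~\ref{fact:max}, divide by it, and apply Fact~\ref{fact:aa} with $p_0=1/(2m)$. There are $\poly(\kappa)$ randomized subroutine calls in all, and we give each failure probability $\delta/\poly(\kappa)$.
\end{proof}

\section{A matching quantum lower bound}

We now give the algorithm more power. The solver is exact, and all three oracles may be queried in superposition, at unit cost, on inputs of any finite length. As usual, a quantum query adds an encoding of the answer to an answer register.

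\begin{theorem}\label{thm:lower}
Let $N\ge2$ and $n=\lceil\log_2N\rceil$. Suppose that, on every instance, a quantum algorithm returns a $\frac15$-approximate solution or correctly declares infeasibility with probability at least $2/3$. Suppose that it makes at most $P\ge1$ calls to $\mathcal O_0$ and $\Om$ together, and at most $Q$ calls to $\Qf$. Then
\[
P\,(P+Q)^2=\Omega(N)\qquad\text{and}\qquad P+Q=\Omega\big(\sqrt m+N^{1/3}\big).
\]
This holds even if every decision returned by $\mathcal O_0$ minimizes the expectation under the queried distribution.
\end{theorem}
\begin{proof}
For the first bound we may take $m=1$, since a constraint can be duplicated. Let $L=16P$ and $K=\lfloor N/L\rfloor$. If $K<16$, then $P>N/256$ and there is nothing to prove. Assume that $K\ge16$.

\paragraph{The instance.} Let $\cX=\cU$ be a set of $N$ points that contains $[L]\times[K]$. Draw $v\in[K]^L$ uniformly and put $z_t=(t,v_t)$. The point $z_t$ has rank $r(z_t)=t$, and all other points have rank $0$. Define
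\[
f(x,u)=\sgn\big(r(u)-r(x)\big)-\frac{r(u)-r(x)}{2L}.
\]
This function is antisymmetric, and it lies in $[1/2,1]$ when $r(u)>r(x)$. Hence $z_L$ is a feasible decision. Moreover $f(y,z_L)\ge(1-y_{z_L})/2$ for every $y\in\cD$. A $\frac15$-approximate solution thus puts more than half of its mass on $z_L$, and so reveals $v_L$.

For a distribution $p$ on the points, direct calculation gives $f(p,z_t)=C+\phi_t$, where $C$ does not depend on $t$ and
\[
\phi_t=p(z_t)+2\sum_{t'<t}p(z_{t'})-\frac t{2L}.
\]
For fixed $p$, the number $\phi_t$ depends only on $v_1,\dots,v_t$. Let $t^*$ be the smallest maximizer of $\phi_t$ over $[L]$. A point $u$ of rank $0$ has $f(p,u)\le0\le f(p,z_L)$, so $z_{t^*}$ maximizes $f(p,\cdot)$. By antisymmetry it also minimizes $\mathbb E_{u\sim p}f(\cdot,u)$, with a value of at most $0$. We let both $\Om$ and $\mathcal O_0$ answer $z_{t^*}$. Weight vectors are normalized first, and the zero vector receives a fixed answer.

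\paragraph{The progress measure.} Defer all measurements. Regard the state of the algorithm, as a function of $v$, as a unit vector $\psi$ in $\mathcal H\otimes\mathcal F$. Here $\mathcal H$ is the space of the algorithm, and $\mathcal F$ is the space of functions on $[K]^L$ with the inner product given by the uniform distribution. Let $E_t$ be the orthogonal projection of $\mathcal F$ onto the functions of $v_1,\dots,v_t$, and let $E_{-1}=0$. Define
\[
\Pi_t=E_t-E_{t-1},\qquad \Lambda=\sum_{t=0}^Lt\,\Pi_t=\sum_{\sigma=0}^{L-1}(I-E_\sigma).
\]
Initially $\langle\psi,\Lambda\psi\rangle=0$, and gates that do not depend on $v$ leave this quantity unchanged. Let $G$ project onto the event that the algorithm's guess equals $v_L$. Then $\|GE_{L-1}\|\le K^{-1/2}$, so at the end $\sqrt{2/3}\le\|G\psi\|\le\|\Pi_L\psi\|+1/4$. The final state therefore satisfies
\begin{equation}\label{eq:final}
\langle\psi,\Lambda\psi\rangle\ge L/4.
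\end{equation}

In the Fourier basis of the answer register, a query is a direct sum of operators $O$ on $\mathcal F$, one for each basis state of $\mathcal H$. Each $O$ multiplies by a phase $g(v)$ determined by the answer to one fixed input. A query changes $\langle\psi,\Lambda\psi\rangle$ by at most the average of $\|[\Lambda,O]\|$, weighted by the squared norms of the corresponding components of $\psi$.

We shall use the following estimate. Let $\sigma\le\sigma'$, and let $g'$ be a phase that depends only on $v_1,\dots,v_{\sigma'}$. Suppose that $\Pr[g\ne g'\mid v_1,\dots,v_\sigma]\le\xi$ for all $v_1,\dots,v_\sigma$. Then
\begin{equation}\label{eq:block}
\|(I-E_{\sigma'})OE_\sigma\|\le2\sqrt\xi,
\end{equation}
and the same holds for $O^\dagger$. Indeed, $(I-E_{\sigma'})g'E_\sigma=0$, and $\|(g-g')E_\sigma\varphi\|^2\le4\xi\|E_\sigma\varphi\|^2$ for all $\varphi\in\mathcal F$.

\paragraph{Evaluation queries.} Fix $(x,u)$ and $\sigma$. Let $g'$ be the phase obtained by giving rank $0$ to all $z_t$ with $t>\sigma$. It differs from $g$ only if $x$ or $u$ is such a point, which has conditional probability at most $2/K$. The commutator $[E_\sigma,O]$ consists of two off-diagonal blocks, and \eqref{eq:block} with $\sigma'=\sigma$ bounds each by $2\sqrt{2/K}$. Summing over $\sigma$ gives
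\begin{equation}\label{eq:eval}
\|[\Lambda,O]\|\le3L/\sqrt K.
\end{equation}

\paragraph{Optimization and pessimization queries.} Fix $p$, and let $\sigma\ge0$ and $\Delta\ge1$ be integers with $\sigma+\Delta<L$. Let $g'$ be the phase obtained from the smallest maximizer of $\phi_t$ over $t\le\sigma+\Delta$. If $g\ne g'$, then $t^*>\sigma+\Delta$, and so
\[
0\le\phi_{t^*}-\phi_{\sigma+1}\le2\sum_{t>\sigma}p(z_t)-\frac{\Delta}{2L}.
\]
Given $v_1,\dots,v_\sigma$, the sum has expectation at most $1/K$. By Markov's inequality we may take $\xi=4L/(K\Delta)$ in \eqref{eq:block}, which yields
\begin{equation}\label{eq:jump}
\|(I-E_{\sigma+\Delta})OE_\sigma\|\le4\sqrt{\frac{L}{K\Delta}}.
\end{equation}

Now expand $[\Lambda,O]=\sum_{s,t}(t-s)\Pi_tO\Pi_s$. The terms with $t=s+1$ have mutually orthogonal domains and ranges, so their sum has norm at most $1$. For $t\ge s+2$, let $\Delta\ge1$ be the largest power of two for which $d:=\lfloor t/\Delta\rfloor-\lfloor s/\Delta\rfloor\ge2$. Then $d\in\{2,3\}$ and $\Delta\le L$. This partitions the pairs $(s,t)$ into rectangles $A\times A'$, where $A$ is a dyadic interval of length $\Delta$ and $A'=(A+d\Delta)\cap[L]$.

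Consider a non-empty rectangle. Put $\sigma=\max A$ and $X=\sum_{s\in A,\,t\in A'}\Pi_tO\Pi_s$. As $\min A'>\sigma+\Delta$, the norm of $X$ is bounded by \eqref{eq:jump}. The rectangle contributes $(\Lambda-\sigma)X-X(\Lambda-\sigma)$. Since $|t-\sigma|\le3\Delta$ on $A'$ and $|s-\sigma|\le\Delta$ on $A$, this has norm at most $4\Delta\|X\|\le16\sqrt{L\Delta/K}$.

For fixed $\Delta$ and $d$, distinct rectangles have orthogonal domains and ranges, so their sum obeys the same bound. Summing over $d$ and over the powers of two $\Delta\le L$ gives at most
\[
\frac{32}{1-2^{-1/2}}\cdot\frac{L}{\sqrt K}\le\frac{110L}{\sqrt K}.
\]
The terms with $t<s$ are bounded in the same way using $O^\dagger$. Altogether,
\begin{equation}\label{eq:solver}
\|[\Lambda,O]\|\le2+220L/\sqrt K.
\end{equation}

\paragraph{Conclusion.} By \eqref{eq:final}, \eqref{eq:eval}, and \eqref{eq:solver},
\[
\frac L4\le2P+\frac{220(P+Q)L}{\sqrt K}.
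\]
Since $2P=L/8$ and $K\ge N/(32P)$, we obtain $P(P+Q)^2=\Omega(N)$. In particular, $P+Q=\Omega(N^{1/3})$.

For the dependence on $m$, let at most one constraint be marked. Set $f_i\equiv1$ if $i$ is marked and $f_i\equiv-1$ otherwise. The oracle $\Om$ returns a fixed scenario. The oracle $\mathcal O_0$ returns a fixed decision unless a marked constraint has mass greater than $1/2$, in which case it returns \texttt{INFEASIBLE}. At most one constraint has such mass, so every call can be simulated with $O(1)$ queries to the marking. The algorithm decides whether a marked constraint exists, which takes $\Omega(\sqrt m)$ queries \citep{BBBV97}.
\end{proof}

\section{Applications and examples}

\subsection{Zero-sum games and robust combinatorial optimization}

Let $A\in[0,1]^{M\times N}$ be a game in which the row player minimizes. By symmetry, assume that $N\le M$. The duality gap of a pair $(y,p)$ of mixed strategies is $\max_u(y^\top A)_u-\min_x(Ap)_x$.

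\begin{corollary}\label{cor:games}
Given quantum access to the entries of $A$ and classical best-response oracles for both players, a pair with duality gap at most $3\epsilon$ can be found with probability $2/3$ in time $N^{1/3}\poly(\log M,1/\epsilon)$. For $M=N$ and gap $1/10$, every quantum algorithm needs $\Omega(N^{1/3})$ oracle calls.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:hybrid}, with $\delta=\epsilon/10$, to $f(x,u)=A_{xu}-\theta$ for each $\theta$ in a grid of mesh at most $\epsilon$ from $0$ to $1$. The two best-response oracles implement $\Oe$ and $\Om$. The threshold $\theta=1$ is never declared infeasible. Let $\theta$ be the smallest threshold for which a solution $y$ is returned, so that $\max_u(y^\top A)_u\le\theta+2\epsilon$. At the preceding threshold, the solver rejected a distribution $p$, which satisfies $\min_x(Ap)_x>\theta-\epsilon$. If $\theta=0$, any $p$ will do.

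For the lower bound, take $A=(1+f)/2$ with $f$ from Theorem~\ref{thm:lower}. This game has value $1/2$, so a gap of at most $1/10$ implies $\Phi(y)\le1/5$.
\end{proof}

\begin{remark}
As an example, let $x\in\{0,1\}^n$ be a design, let $u\in\{0,1\}^d$ be a pattern of disturbances, and let $A_{xu}$ be a cost computable in polynomial time. Fix $\alpha>0$. With Theorem~\ref{thm:hybrid}(b), a randomized design whose worst-case expected cost is within $3\epsilon$ of optimal is found in $2^{(1/3+\alpha)d}\poly(n,d,1/\epsilon)$ steps and polynomial space. Each step is an elementary operation or a classical best-response computation on an instance of polynomial size. By \citet{HK16}, no classical black-box method has an exponent below $d/2$.
\end{remark}

\subsection{Coarse correlated equilibria}

Consider a game with $k$ players, $N$ actions for each player, and utilities $U_i:[N]^k\to[0,1]$. A distribution $y$ on action profiles is an \emph{$\epsilon$-coarse correlated equilibrium} if $\mathbb E_{x\sim y}[U_i(a,x_{-i})-U_i(x)]\le\epsilon$ for every player $i$ and action $a$. A best-response oracle for player $i$ returns a best action against a given distribution of $x_{-i}$.

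\begin{corollary}
Given quantum access to the utilities and classical best-response oracles, a $2\epsilon$-coarse correlated equilibrium can be found with probability $2/3$ in time $N^{1/3}\poly(k,\log N,1/\epsilon)$. The exponent $1/3$ is optimal already for $k=2$.
\end{corollary}
\begin{proof}
Take $\cX=[N]^k$, $\cU=[k]\times[N]$, and $f(x,(i,a))=U_i(a,x_{-i})-U_i(x)$. Treat the $k$ players like the constraints in $I$ in the proof of Theorem~\ref{thm:many}, with the best-response oracles serving as their pessimization oracles.

The solver comes for free, by the product-distribution argument of \citet{HS89}. Given $p$, let $p_i$ be its conditional distribution on the actions of player $i$, or any point mass if player $i$ has mass zero. For $x\sim p_1\times\dots\times p_k$, the quantity $\mathbb E_{u\sim p}f(x,u)$ has mean $0$ and is at least $-1$. By Markov's inequality it is at most $\epsilon$ with probability at least $\epsilon/2$. All solver inputs have polynomial size, so drawing and testing $O(\epsilon^{-1}\log(1/\beta))$ profiles implements $\Oe$ with failure probability $\beta$. Take $\beta$ inversely proportional to the number of calls.

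For optimality, the marginals of a $2\epsilon$-coarse correlated equilibrium of a two-player constant-sum game have duality gap at most $4\epsilon$. Corollary~\ref{cor:games} therefore applies when $\epsilon\le1/40$.
\end{proof}

\section{Discussion and conclusion}

We determined the quantum complexity of oracle-based robust optimization with $m$ constraints and $N$ arbitrary scenarios. For small constant accuracy and decisions of polylogarithmic length, it is $\widetilde\Theta(\sqrt m+N^{1/3})$. A quantum computer thus helps even when the worst scenario can be found in one call, although the two square-root savings do not combine into a fourth root. The dependence on $N$ is achieved with classical solvers, and up to an arbitrarily small loss in the exponent it is achieved with polylogarithmic memory.

The results concern unstructured uncertainty and randomized decisions. They do not improve on polynomial-time methods for structured problems such as robust quadratic programming, and we have not optimized the polynomial dependence on $n$ and $1/\epsilon$. Our oracles return optimizers and not optimal values. This makes no difference for short inputs, but Theorem~\ref{thm:lower} does not cover an oracle that reports exact values on long inputs at unit cost.

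Two questions seem natural for future work. The first is whether the factor $N^\alpha$ can be removed while keeping the memory polylogarithmic. The second is whether the exponent $1/3$ is still attainable when the pessimization oracle has constant additive error, since both implementations of $\Step$ rely on accurate maximizers.

\end{document}
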